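\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\bx}{\langle\xi\rangle}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Sharp asymptotics in the Neyman-Pearson problem for sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
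\maketitle

\textbf{Abstract}. We determine the Type II error of the optimal level-$\alpha$ test between two sublinear expectations, based on $n$ observations that are i.i.d.\ in Peng's sense. Its exponential rate is known to be that of a single pair of probabilities. We show that the next two terms of Strassen's classical expansion both change. The normal quantile in the $\sqrt n$ term becomes a $G$-normal quantile. The term $\frac12\log n$ becomes $(\frac12-\gamma)\log n$ with an explicit $\gamma\geq0$, or else is replaced by a multiple of a power of $n$. For finitely generated hypotheses of full support on a finite space, this gives the optimal error up to a constant factor. We deduce a necessary and sufficient condition for a representative pair of probabilities to exist in large samples.

\section{Introduction}

Suppose that $n$ independent observations have common law $P$ or $Q$, and let $\beta_n(\alpha)$ be the least Type II error of a test of level $\alpha\in(0,1)$. The Neyman-Pearson lemma identifies the best test. Strassen \cite{St} found how well it performs:
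\begin{equation}
-\log\beta_n(\alpha)=nD+\sqrt n\,\sigma\Phi^{-1}(\alpha)+\tfrac12\log n+O(1).\label{strassen}
\end{equation}
Here $D$ and $\sigma^2$ are the mean and variance of $\log(dP/dQ)$ under $P$, and $\Phi$ is the standard normal distribution function.

The lemma has been carried over to capacities by Huber and Strassen \cite{HS}, to dominated families by Cvitani\'c and Karatzas \cite{CK}, and to sublinear expectations without a reference measure by Sun and Ji \cite{SJ}; see also Larsson, Ramdas and Ruf \cite{LRR}. The question that guides \cite{SJ} is whether one representative pair of probabilities can stand in for the two sublinear expectations.

For a sample that is i.i.d.\ in the sense of Peng \cite{Peng}, the law of each observation may be picked from the uncertainty set in the light of the earlier observations. Brand\~ao, Harrow, Lee and Peres \cite{BHLP} proved that this freedom does not affect the first term of (\ref{strassen}): $D$ is just the least relative entropy between the two sets. Other error exponents are treated in \cite{MSW,MBDP}. The latter paper, which concerns sequential tests, mentions second-order asymptotics as a topic for further study. For classical i.i.d.\ sampling from convex sets, the polynomial factor at exponentially small levels is found in \cite{VE}. For Peng's sampling at a fixed level, we know of no result beyond the first term.

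In this paper we find the counterpart of the whole of (\ref{strassen}). Let $\us^2$ and $\os^2$ be the least and greatest variances of the log-likelihood ratio among the pairs of least relative entropy. Let $\Psi$ be the upper distribution function of the $G$-normal law $N(0,[\us^2,\os^2])$. In the logarithmic case of our main theorem,
\begin{equation}
-\log\beta_n(\alpha)=nD+\sqrt n\,\Psi^{-1}(\alpha)+(\tfrac12-\gamma)\log n+O(1),\label{main}
\end{equation}
where $\gamma\geq0$ is an explicit integral that does not depend on $\alpha$. In the other case the third term is $-c(\alpha)n^{s}$, with $c(\alpha)>0$ and $0<s<\frac12$.

The first two terms need only $\us>0$ and an integrability condition, which allows both hypotheses to be non-dominated. The third needs a uniform moment bound and a regularity assumption. We prove that all these assumptions hold for disjoint semialgebraic uncertainty sets of full support on a finite space, and that polytopes always fall under (\ref{main}). Every $\gamma>0$ occurs on three points. The case $\us<\os$ occurs on four points, and so does every rational $s$. Thus a representative pair can fail to exist even when the pair of least relative entropy is unique. Corollary \ref{cor-rep} says exactly when one exists.

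Several ingredients are borrowed. We use the Mazur-Orlicz theorem as in \cite{SJ}, and obtain from it a recursion of the kind used for minimax sequential tests by Fau\ss, Zoubir and Poor \cite{FZP}. The function $\Psi$ comes from McNamara's control problem \cite{Mc}; see \cite{PZ} for its $G$-normal interpretation. Wagner, Shende and Altu\u g \cite{WSA} found that switching between two variances improves the second-order rate of channel coding with feedback, and the same mechanism produces our second term. The main new work is the third term. It requires an Edgeworth expansion for a nonlinear recursion, around a profile that is not three times differentiable, with error $O(n^{-1/2})$. For comparison, Song \cite{Song} bounds the error in Peng's central limit theorem by $O(n^{-1/2}\log n)$ for Lipschitz functions, while we have to identify a term of that size.

Section 2 states the problem. Section 3 proves the expansion and the criterion for a representative pair. Section 4 treats finite spaces and gives examples.

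\section{Problem Formulation}

Let $\mathcal X$ be the space of bounded measurable functions on $(\Omega,\mathcal F)$. A sublinear expectation is a map $\rho:\mathcal X\to\mathbb R$ that is monotone, constant preserving, subadditive and positively homogeneous. We write $\bar\rho(X)=-\rho(-X)$. Fix two sublinear expectations $\rho_1,\rho_2$. Let $\mathcal P$ and $\mathcal Q$ be the sets of finitely additive probabilities with $E_P\leq\rho_1$ and $E_Q\leq\rho_2$. Then $\rho_1=\sup_{\mathcal P}E_P$ and $\rho_2=\sup_{\mathcal Q}E_Q$. The set of pairs $\mathcal A=\mathcal P\times\mathcal Q$ is compact for setwise convergence.

Let $\mathcal S_n$ be the linear span of the indicators of measurable rectangles in $\Omega^n$, with $\mathcal S_0=\mathbb R$. The distribution of $n$ i.i.d.\ observations in Peng's sense is
\[
\rho_i^{n}(X)=\rho_i\big(\omega\mapsto\rho_i^{n-1}(X(\omega,\cdot))\big),\qquad X\in\mathcal S_n,
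\]
where $\rho_i^0$ is the identity. A test is an $X\in\mathcal S_n$ with $0\leq X\leq1$. Remark \ref{rem-tests} shows that more general tests do no better.

\begin{problem}
For a fixed $\alpha\in(0,1)$, find the behaviour as $n\to\infty$ of
\[
\beta_n(\alpha)=\inf\{\rho_2^n(1-X)\mid X\text{ is a test},\ \rho_1^n(X)\leq\alpha\}.
\]
\end{problem}

We define the likelihood ratio of a pair $a=(P,Q)$ through Blackwell's standard measure \cite{Bl}. For a finite measurable partition $\pi$, put
\[
\nu_{a,\pi}=\sum_{A\in\pi}(P+Q)(A)\,\delta_{Q(A)/(P+Q)(A)},
\]
omitting null cells. If $f$ is continuous and convex on $[0,1]$, then $\int f\,d\nu_{a,\pi}$ increases under refinement of $\pi$. Hence $\nu_{a,\pi}$ converges weakly to a measure $\nu_a$, and for such $f$
\begin{equation}
\int f\,d\nu_a=\sup_\pi\int f\,d\nu_{a,\pi}.\label{standard}
\end{equation}
Let $L$ be the random variable $\log\frac{x}{1-x}$ under the probability $(1-x)\nu_a(dx)$, and let $E_a$ be the corresponding expectation. For countably additive pairs, $L$ has the law of $\log(dQ/dP)$ under $P$. Set
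\[
D(a)=-E_a[L],\qquad D_{1-r}(a)=-\frac1r\log E_a[e^{rL}],\qquad D=\inf_{a\in\mathcal A}D(a).
\]
The first two are the relative entropy and the R\'enyi divergence. We assume throughout that $D<\infty$.

\begin{definition}
A pair $a\in\mathcal A$ is called hardest if $D(a)=D$. It is called representative at level $\alpha$ if $\beta_n(\alpha)=O(\beta_n^a(\alpha))$, where $\beta_n^a$ is defined like $\beta_n$ with $E_P,E_Q$ in place of $\rho_1,\rho_2$.
\end{definition}

Note that $\beta_n^a\leq\beta_n$ always. The next example shows that hardest pairs can have different variances.

\begin{example}\label{ex-four}
On four points, let
\[
P_0=\tfrac{(4,16,1,11)}{32},\quad P_1=\tfrac{(8,6,9,9)}{32},\quad Q_0=\tfrac{(1,8,1,22)}{32},\quad Q_1=\tfrac{(2,3,9,18)}{32}.
\]
Let $\mathcal P$ and $\mathcal Q$ consist of $P_s=(1-s)P_0+sP_1$ and $Q_s=(1-s)Q_0+sQ_1$ for $0\leq s\leq1$. With $\ell=(2,1,0,-1)\log2$ we have $P_s=e^\ell Q_s$ and $E_{P_s}[\ell]=\frac{13}{32}\log2$. Therefore
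\[
D(P_s,Q_{s'})=\tfrac{13}{32}\log2+D(P_s,P_{s'}).
\]
The hardest pairs are the $(P_s,Q_s)$. For them $L$ has variance $(\frac{1207}{1024}+\frac s8)(\log2)^2$.
\end{example}

\section{Properties and expansion of the optimal error}

\subsection{A recursion for the optimal error}

Put $Y=L+D$. Let $\cM$ be the weak closure, among the probabilities on $[-\infty,\infty]$, of the set of laws of $Y$ for $a\in\mathcal A$. Every $\mu\in\cM$ satisfies
\begin{equation}
\mu((y,\infty])\leq e^{D-y},\label{uppertail}
\end{equation}
because this holds on each finite partition and is preserved by weak limits.

\begin{lemma}\label{lem-compact}
Every $\mu\in\cM$ has mean at most $0$. The set $\cM_0$ of those with mean $0$ is nonempty and compact, and it consists of the laws of $Y$ for the hardest pairs.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the weak closure of $\{\nu_a\}$, so that $\cM$ is a continuous image of the compact set $\mathcal N$. Suppose that $\nu_{a_i}\to\nu$, and let $a$ be a cluster point of $(a_i)$. Since $\int f\,d\nu_{a,\pi}$ is continuous in $a$, (\ref{standard}) gives $\int f\,d\nu_a\leq\int f\,d\nu$ for continuous convex $f$. By monotone convergence this extends to lower semicontinuous convex $f$.

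Take $f_0(x)=(1-x)\log\frac{1-x}x$. Then $D\leq D(a)=\int f_0\,d\nu_a\leq\int f_0\,d\nu$. So the lower semicontinuous function $\nu\mapsto\int f_0\,d\nu$ has minimum $D$ on $\mathcal N$, attained on a nonempty compact set. Let $\nu$ be a minimizer. Then $a$ is hardest. As $f_0''\geq1$, the functions $f_0\pm cf$ are convex for $f\in C^2[0,1]$ and small $c>0$. Applying the inequality to both gives $\int f\,d\nu=\int f\,d\nu_a$, so $\nu=\nu_a$.
\end{proof}

For a set $\mathcal K$ of laws, write $T_{\mathcal K}f(z)=\sup_{\mu\in\mathcal K}\int f(z+y)\mu(dy)$. Define
\[
V_0(z)=\min(1,e^z),\qquad V_{n+1}=T_{\cM}V_n.
\]

\begin{proposition}\label{prop-rec}
Each $V_n$ is continuous and nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. For $\alpha\in(0,1)$,
\begin{equation}
\beta_n(\alpha)=e^{-nD}\sup_{z\in\mathbb R}e^{-z}\big(V_n(z)-\alpha\big).\label{dual}
\end{equation}
\end{proposition}

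\begin{proof}
Let $C_n$ be the set of $(e_1,e_2)\in[0,1]^2$ such that some test has $\rho_1^n(X)\leq e_1$ and $\rho_2^n(1-X)\leq e_2$. It is convex. For $s_1,s_2\geq0$ put $R_n(s_1,s_2)=\inf_{C_n}(s_1e_1+s_2e_2)$. This function is continuous, concave and homogeneous, and it vanishes on both axes. Also $R_0=\min(s_1,s_2)$.

Let $\mathcal C$ be the convex set of simple measurable maps $(f_1,f_2):\Omega\to C_n$. Taking sections of a test, and conversely pasting finitely many tests together, we get
\[
R_{n+1}(s_1,s_2)=\inf_{\mathcal C}\big(s_1\rho_1(f_1)+s_2\rho_2(f_2)\big).
\]
By the Mazur-Orlicz theorem \cite[Lemma 1.6]{Si}, a sublinear functional has a linear minorant with the same infimum on a given convex set. For $s_1,s_2>0$, the linear minorants here are $s_1E_P[f_1]+s_2E_Q[f_2]$ with $(P,Q)\in\mathcal A$. Using (\ref{standard}), we obtain
\[
R_{n+1}(s_1,s_2)=\max_{a}\inf_\pi\sum_{A\in\pi}R_n(s_1P(A),s_2Q(A))=\max_a\int R_n(s_1(1-x),s_2x)\,\nu_a(dx).
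\]
By induction, $V_n(z)=R_n(1,e^{z+nD})$; passing to the closure $\cM$ does not change the supremum, by continuity. This gives continuity, monotonicity and the limit at $-\infty$. The limit at $+\infty$ follows by using one law in $\cM_0$ at every step.

Finally, $R_n(1,s)=\inf_{\alpha'\in[0,1]}(\alpha'+s\beta_n(\alpha'))$, which gives ``$\geq$'' in (\ref{dual}). The function $\beta_n$ is convex and nonincreasing. If it has a subgradient $-1/s<0$ at $\alpha$, then $e^{z+nD}=s$ gives equality. Otherwise $\beta_n(\alpha)=\beta_n(1)=0$, and we let $z\to\infty$.
\end{proof}

\begin{remark}\label{rem-tests}
Let $X:\Omega^n\to[0,1]$ be any function for which all intermediate functions in $\rho_1^n(X)$ and $\rho_2^n(1-X)$ are measurable. Then its pair of errors lies in the closure of $C_n$. This follows by induction, because a measurable map into the closure of $C_n$ is a uniform limit of elements of $\mathcal C$. Since $\beta_n$ is continuous on $(0,1)$, admitting such tests does not change $\beta_n(\alpha)$.
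\end{remark}

\subsection{The second term}

Either of the following assumptions will suffice here.

\medskip
(H1) There are $C,\theta>0$ such that $\rho_1(I_A)\leq C\bar\rho_2(I_A)^\theta$ for all $A\in\mathcal F$.

(H1$'$) There is $\ell\in\mathcal X$ with $\bar\rho_1(\ell)\geq D$ and $\rho_2(e^\ell)\leq1$.
\medskip

The second allows both families to be non-dominated. For instance, take the laws on $[0,1]$ with mean at most $m_1$ and those with mean at least $m_2$, where $0<m_1<m_2<1$. Then (H1$'$) holds with $e^{\ell(\omega)}=(1-\omega)\frac{1-m_1}{1-m_2}+\omega\frac{m_1}{m_2}$.

Call a compact set $\mathcal K$ of laws on $\mathbb R$ \emph{admissible} if $\sup_{\mathcal K}\int e^{\theta_0|y|}d\mu<\infty$ for some $\theta_0>0$, all its members have mean at most $0$, and those of mean $0$ are exactly the members of $\cM_0$.

\begin{lemma}\label{lem-adm}
Under (H1), $\cM$ is admissible. Under (H1$'$), the image $\cM'$ of $\cM$ under $y\mapsto y\vee(-y_1)$ is admissible, where $y_1=2+D+\sup|\ell|$. In both cases $\cM_0$ is admissible.
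\end{lemma}

\begin{proof}
On a finite partition, let $L_\pi=\log(Q(A)/P(A))$ on each cell $A$ with $P(A)>0$. Then $Q(L_\pi<-y)\leq e^{-y}$, so (H1) gives $P(L_\pi<-y)\leq Ce^{-\theta y}$. This bound passes to weak limits. With (\ref{uppertail}) and Lemma \ref{lem-compact}, it proves the first claim.

Under (H1$'$), let $\ell_\pi$ be the infimum of $\ell$ on each cell, and put $f(y)=y\vee(-y_1)+I_{\{y<-y_1\}}$. Considering the two cases in the definition of $f$, we see that
\[
f(L_\pi+D)\leq D-\ell_\pi+e^{L_\pi+\ell_\pi}-1.
\]
The $P$-expectation of the right side is at most $\sup(\ell-\ell_\pi)$, which tends to $0$ under refinement. Since $f$ is lower semicontinuous and bounded below, $\int f\,d\mu\leq0$ for all $\mu\in\cM$. Thus the truncated law has mean at most $-\mu([-\infty,-y_1))$. This mean is $0$ exactly when $\mu\in\cM_0$, and then the truncation has no effect.
\end{proof}

Let $\us^2$ and $\os^2$ be the least and greatest variances in $\cM_0$. \emph{From now on we assume $\us>0$.} Put
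\[
G(r)=\tfrac12(\os^2r^+-\us^2r^-),\qquad \sigma(\xi)=\os\,I_{\{\xi<0\}}+\us\,I_{\{\xi\geq0\}},
\]
\[
\Psi(\xi)=\begin{cases}\dfrac{2\os}{\os+\us}\,\Phi(\xi/\os),&\xi\leq0,\\[2ex] 1-\dfrac{2\us}{\os+\us}\,\Phi(-\xi/\us),&\xi\geq0.\end{cases}
\]
Then $\Psi'$ is a constant multiple of $\exp(-\xi^2/2\sigma(\xi)^2)$, and $\Psi''$ is Lipschitz with $\Psi''(0)=0$. For $\xi\neq0$ we write
\[
\psi_2(\xi)=\frac{\Psi''(\xi)}{\Psi'(\xi)}=-\frac{\xi}{\sigma(\xi)^2},\qquad \psi_3(\xi)=\frac{\Psi'''(\xi)}{\Psi'(\xi)}=\frac{\xi^2}{\sigma(\xi)^4}-\frac1{\sigma(\xi)^2}.
\]
For a law $\mu$, let $k(\mu)=-\int y\,d\mu$, $v(\mu)=\int y^2d\mu$ and $\tau(\mu)=\int y^3d\mu$.

The next lemma is a version of Peng's central limit theorem in which negative drifts are allowed.

\begin{lemma}\label{lem-clt}
Let $\mathcal K$ be admissible, and let $f$ be nondecreasing with limits $0$ and $1$. Then $\sup_z|T_{\mathcal K}^nf(z)-\Psi(z/\sqrt n)|\to0$.
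\end{lemma}

\begin{proof}
Let $\Delta(r)=\max_{\mathcal K}(-k+vr/2)-G(r)$. Then $0\leq\Delta(r)\leq C|r|$. A maximizer has $k=O(|r|)$, so the maximizers cluster in $\cM_0$ as $r\to0$. Hence
\begin{equation}
\Delta(r)=o(|r|).\label{smallo}
\end{equation}
Let $F_t(z)=\Psi(\xi)$ with $\xi=z/\sqrt t$, and let $r=\psi_2(\xi)/\sqrt t$. Then $F_t''=rF_t'$ and $\partial_tF_t=G(r)F_t'$. By Taylor's formula,
\[
T_{\mathcal K}F_t(z)-F_{t+1}(z)=t^{-1/2}\Psi'(\xi)\Delta(r)+O(t^{-3/2})=o(1/t).
\]
This is uniform in $z$, since $\Psi'\psi_2$ vanishes at infinity.

Fix $\delta>0$ and put $t=\lceil\delta^4n\rceil$. The operator $T_{\mathcal K}$ is a contraction in the supremum norm, so $T_{\mathcal K}^nF_t-F_{t+n}\to0$ uniformly. For large $n$,
\[
F_t(z-\delta\sqrt n)-\eta\leq f(z)\leq F_t(z+\delta\sqrt n)+\eta,
\]
where $\eta=\eta(\delta)\to0$ as $\delta\to0$. Now $T_{\mathcal K}$ is monotone and commutes with translations and with adding constants. Apply $T_{\mathcal K}^n$, let $n\to\infty$, and then let $\delta\to0$.
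\end{proof}

\begin{theorem}\label{thm-second}
Under (H1) or (H1$'$), for every $\alpha\in(0,1)$,
\[
-\log\beta_n(\alpha)=nD+\sqrt n\,\Psi^{-1}(\alpha)+o(\sqrt n).
\]
\end{theorem}

\begin{proof}
We have $V_n(\sqrt n\,x)\to\Psi(x)$ by Lemmas \ref{lem-adm} and \ref{lem-clt}; under (H1$'$) we use $T_{\cM_0}^nV_0\leq V_n\leq T_{\cM'}^nV_0$. Let $\delta>0$ and let $n$ be large. Then $V_n(z)\leq\alpha$ for $z\leq\sqrt n(\Psi^{-1}(\alpha)-\delta)$. At $z=\sqrt n(\Psi^{-1}(\alpha)+\delta)$, the difference $V_n(z)-\alpha$ is bounded below by a positive constant. The result follows from (\ref{dual}).
\end{proof}

\subsection{The third term}

In this subsection (H1) is in force. Define
\[
\Gamma(r,w)=\max_{\mu\in\cM}\Big(-k(\mu)+\frac{v(\mu)}2r+\frac{\tau(\mu)}6w\Big),\qquad\Delta(r,w)=\Gamma(r,w)-G(r).
\]
These functions involve one observation only. The function $\Delta$ is Lipschitz, and it is convex on each of the half-planes $r\geq0$ and $r\leq0$. We assume that it has a leading part at the origin. Write $\lambda=(r^2+|w|)^{1/2}$.

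\medskip
(H2) There are $p\in(1,2]$, $\kappa\in(0,1)$, $C>0$ and a function $H$ on $\{r\neq0\}$ such that $H(sr,s^2w)=s^pH(r,w)$ for $s>0$, $|H|\leq C\lambda^p$, and
\[
|\Delta(r,w)-H(r,w)|\leq C\lambda^p\min\{1,\lambda^2/|r|\}^\kappa\qquad(\lambda\leq1).
\]
If $p<2$, then $H$ is not identically zero.
\medskip

Section 4 shows that (H2) is automatic for semialgebraic hypotheses. Put
\[
S(\xi)=H(\psi_2(\xi),\psi_3(\xi)).
\]
If $p=2$, define
\begin{equation}
\gamma=\os\,\us\int_{\mathbb R}\frac{S(\xi)}{\sigma(\xi)^2}\,\Psi'(\xi)\,d\xi.\label{gamma}
\end{equation}
If $p<2$, put $\gamma=0$ and define
\begin{equation}
g(\xi)=E\int_0^\infty e^{-(1-p/2)s}S(\eta_s)\,ds,\qquad d\eta_s=-\tfrac12\eta_s\,ds+\sigma(\eta_s)\,dW_s,\quad\eta_0=\xi,\label{resolvent}
\end{equation}
where $W$ is a Brownian motion.

\begin{lemma}\label{lem-ode}
Assume (H2). There is a function $g$ with locally Lipschitz derivative, given by (\ref{resolvent}) if $p<2$, such that
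\begin{equation}
\tfrac12\sigma^2g''-\tfrac12\xi g'-(1-\tfrac p2)g+S=\gamma\qquad(\xi\neq0).\label{ode}
\end{equation}
The function $g''$ is locally Lipschitz away from $0$, and $S,g,g',g'',\xi g'''$ are bounded by a polynomial. Moreover, $\gamma\geq0$ if $p=2$, and $g>0$ if $p<2$.
\end{lemma}

\begin{proof}
We have $H(r,w)=\lim_{s\downarrow0}s^{-p}\Delta(sr,s^2w)$. So $H$ is Lipschitz in $w$ and convex on each open half-plane. Convexity and the bound on $H$ give $|\partial_rH|\leq C\lambda^p/|r|$. Hence $S$ is locally Lipschitz away from $0$, and $|S|+|\xi S'|\leq C(1+\xi^2)$.

Let $p=2$. Since $\int\sigma^{-2}\Psi'=1/(\os\,\us)$, we can define $g$ by $g(0)=0$ and
\[
g'(\xi)\Psi'(\xi)=\int_{-\infty}^\xi2\sigma^{-2}(\gamma-S)\Psi'=-\int_\xi^\infty2\sigma^{-2}(\gamma-S)\Psi'.
\]
Then (\ref{ode}) holds and $g'$ grows polynomially. If $\mu\in\cM_0$ has variance $\os^2$, then $S\geq\tau(\mu)\psi_3/6$ on $\xi<0$. If it has variance $\us^2$, the same holds on $\xi>0$. The integral of $\psi_3\Psi'=\Psi'''$ over either half-line is zero. Thus $\gamma\geq0$.

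Let $p<2$. The limit above then does not depend on $w$, and $\Delta(r,0)\geq0$. So $S=c_\pm|\xi|^p$ on the two half-lines, with $c_\pm\geq0$ not both zero. Hence $g>0$, and $g$ grows polynomially because $E[\eta_s^2]\leq\xi^2+\os^2$. Equation (\ref{ode}) is the resolvent equation of the diffusion $\eta$ \cite[Chapter 4]{IM}. It says that $(g'\Psi')'=2\sigma^{-2}((1-\frac p2)g-S)\Psi'$. So $g'\Psi'$ has limits at $\pm\infty$, and the growth of $g$ forces them to be zero. Integrating from $\pm\infty$ shows that $g'$ grows polynomially.

In both cases, the claims about $g''$ and $g'''$ follow from (\ref{ode}).
\end{proof}

We also need a rough estimate in the tails.

\begin{lemma}\label{lem-tail}
For each $b\in(0,1)$ there is $x_0$ such that, whenever $x_0\leq|x|\leq n^{1/4}$,
\[
\Psi(x-b|x|)\leq V_n(\sqrt n\,x)\leq\Psi(x+b|x|).
\]
\end{lemma}

\begin{proof}
It suffices to show that, along any sequence with $x\to\infty$ and $x\leq n^{1/4}$,
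\[
\log V_n(-\sqrt n\,x)\sim-\frac{x^2}{2\os^2},\qquad\log\big(1-V_n(\sqrt n\,x)\big)\sim-\frac{x^2}{2\us^2}.
\]
For $0<s\leq1$ we have $V_0(z)\leq e^{sz}$. By (\ref{smallo}), $\sup_{\cM}\int e^{sy}d\mu=1+\os^2s^2/2+o(s^2)$. Taking $s=x/(\os^2\sqrt n)$ gives the upper bound in the first relation.

If $Y_1,\dots,Y_n$ are classically i.i.d.\ with a law in $\cM_0$, then $V_n(z)\geq\Pr(z+\sum Y_i\geq0)$. If their variance is $v$, each of the probabilities $\Pr(\pm\sum Y_i\geq\sqrt n\,x)$ has logarithm asymptotic to $-x^2/2v$ \cite[Theorem 3.7.1]{DZ}. Taking $v=\os^2$ gives the lower bound in the first relation. Taking $v=\us^2$ gives the upper bound in the second.

For the remaining bound, let $h_n=1-T_{\cM}^nI_{(0,\infty)}$. This function is nonincreasing, so $h_n\geq h_n(z)I_{(-\infty,z]}$. Iterating the operator $f\mapsto-T_{\cM}(-f)$ gives
\[
h_{n+n'}(z+z')\geq h_n(z)h_{n'}(z').
\]
In the same way, $1-V_0\geq\frac12I_{(-\infty,-1]}$ gives $1-V_n(z)\geq\frac12h_n(z+1)$. Fix $c>0$. Split $n$ into $\lceil x^2/c^2\rceil$ blocks whose lengths differ by at most one, and split $\sqrt n\,x+1$ into as many equal parts. The lengths tend to infinity, so by Lemma \ref{lem-clt} each block contributes a factor $1-\Psi(c)+o(1)$. Thus
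\[
\liminf x^{-2}\log\big(1-V_n(\sqrt n\,x)\big)\geq c^{-2}\log(1-\Psi(c)).
\]
The right side tends to $-1/(2\us^2)$ as $c\to\infty$.
\end{proof}

Put $q=p+\kappa(p-1)$. If $p=2$, then $2<q<3$. If $p<2$, we decrease $\kappa$ so that $q<2$. In both cases $q\leq p+\kappa$ and $q\leq2p-1$.

\begin{proposition}\label{prop-edge}
Under (H1) and (H2), uniformly for $x$ in bounded sets,
\[
V_n(\sqrt n\,x)=\Psi\Big(x+\frac{\gamma\log n+n^{1-p/2}g(x)+O(1+n^{1-q/2})}{\sqrt n}\Big).
\]
\end{proposition}

\begin{proof}
We trap $V_t$ between two explicit functions on a slowly growing window, by induction on $t$.

\emph{Step 1: the two functions.} Write $\bx=1+|\xi|$. Choose $M\geq4$ such that the five functions in Lemma \ref{lem-ode} are $O(\bx^M)$. Fix an even integer $m$ with
\[
m-1>\max\{2M+1,\ 2M/(p-1)\}.
\]
We shall choose a small $b>0$ and then large $K,B,t_0,A$, in this order, and we always take $t\geq t_0$. Until the last step, constants $C$ and $O(\cdot)$ may depend on $m$, but not on these five numbers.

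Let $j$ be the even convex $C^1$ function that equals $|\xi|^{2-\kappa}$ on $[-1,1]$ and is affine on each side of this interval. Put $\eps=t^{-1/2}$ and $g_0=g-g(0)$. For each choice of sign, define
\begin{align*}
c(t)&=\gamma\log t+g(0)t^{1-p/2}\pm\Big(A+B\int_1^ts^{-q/2}ds\Big),\\
Z(\xi)&=\xi+\eps^{p-1}g_0(\xi)\pm\eps^{q-1}\big(\xi^m-Kj(\xi)\big),\\
U_t(z)&=\Psi(Z(\xi)),\qquad\text{where }\xi=\xi_t(z)=\eps\,(z+c(t)).
\end{align*}
The term $\xi^m$ will absorb the errors for large $|\xi|$. The term $Kj$ will absorb those near $0$, where $\Psi'''$ jumps, and $B$ will absorb the rest.

Define $N_t$ by $\eps^{q-1}N_t^{m-1}=b$. Then $N_t\to\infty$, $N_t\leq t^{1/9}$ and $\eps^{p-1}N_t^M\to0$. We claim that for all integers $t\geq t_0$,
\begin{equation}
\pm\big(V_t(z)-U_t(z)\big)\leq0\quad\text{whenever }|\xi_t(z)|\leq3N_t.\label{claim}
\end{equation}

First let $N_t\leq|\xi|\leq3N_t$. For large $t_0$ we have $\pm(Z-\xi)\geq b|\xi|/2$. We also have $\pm(\eps z-\xi)\leq1$, for all $A,B\geq0$. So (\ref{claim}) holds in this range, by the monotonicity of $V_t$ and Lemma \ref{lem-tail} with $b/4$ in place of $b$.

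Next, once $t_0$ is fixed, (\ref{claim}) holds at $t=t_0$ for large $A$. Indeed, increasing $A$ moves the window towards $\mp\infty$ and leaves the values of $U_{t_0}$ on it unchanged.

Finally, $|\xi_{t+1}(z)|\leq N_{t+1}$ implies $|\xi_t(z)|\leq2N_t$. So it remains to assume (\ref{claim}) at time $t$ and to prove $\pm(V_{t+1}(z)-U_{t+1}(z))\leq0$ when $\xi=\xi_t(z)$ satisfies $|\xi|\leq2N_t$. By continuity we may take $\xi\neq0$.

\emph{Step 2: the size of the errors.} Put $u=Z-\xi$ and $u_1=\eps^{p-1}g_0\pm\eps^{q-1}\xi^m$, and let
\[
d=\eps^{p-1}\bx^M+\eps^{q-1}\bx^{m-1},\qquad\zeta=\frac{\eps}{|\xi|+\eps},\qquad\mathcal E=\eps^q\big(\bx^{m-1}+(|\xi|+\eps)^{-\kappa}\big).
\]
Take $t_0$ so large that $(K+B)\eps^{q-p}\leq1$ and $K\eps^{1-\kappa}\leq1$. On the window,
\[
|u|\leq Cd|\xi|,\qquad|u'|+|u_1''|\leq Cd,\qquad d\leq Cb.
\]
For small $b$, both $Z/\xi$ and $Z'$ lie in $[\frac12,2]$. In particular $\sigma(Z)=\sigma(\xi)$, which we denote by $\sigma$. The choices of $q$ and $m$ give
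\begin{equation}
\eps^p\bx^M\zeta^\kappa+\eps^p\bx^2d+\eps^3\bx^3\leq C\mathcal E,\qquad\eps|\xi|d^2\leq C(\mathcal E+b\eps^q\xi^m).\label{absorb}
\end{equation}

\emph{Step 3: one step of the recursion.} For $|y|\leq\sqrt t$, the point $\xi+\eps y$ is in the window. Put
\[
\delta=\frac{Z(\xi+\eps y)-Z(\xi)}\eps,\qquad J(y)=\eps^{q-2}\big(j(\xi+\eps y)-j(\xi)-\eps yj'(\xi)\big).
\]
Then $|\delta|\leq2|y|$ and $0\leq J(y)\leq C\eps^{q-\kappa}|y|^{2-\kappa}$. Between $\xi$ and $\xi+\eps y$, the function $g''$ varies by at most
\[
C\bx^M\min\{1,\eps|y|/|\xi|\}\leq C\bx^M(1+|y|)\zeta.
\]
Hence
\[
\delta=Z'y+\tfrac12\eps u_1''y^2\mp KJ(y)+O\big(\mathcal E(1+|y|)^3\big).
\]
Between $Z$ and $Z+\eps\delta$, the function $\Psi'''$ varies by at most
\[
C\Psi'(Z)\bx^3e^{C\eps\bx|y|}\big(\eps|y|+I_{\{4\eps|y|\geq|\xi|\}}\big).
\]
The last bracket is at most $C\bx(1+|y|)\zeta$, and $\eps\bx\to0$ uniformly. With $\theta_0$ as in the definition of admissibility, we obtain
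\[
\frac{U_t(z+y)-U_t(z)}{\eps\Psi'(Z)}=\delta+\tfrac12\eps\psi_2(Z)\delta^2+\tfrac16\eps^2\psi_3(Z)\delta^3+O(\mathcal Ee^{\theta_0|y|/2}).
\]
We have $|\delta-Z'y|\leq C\eps dy^2+KJ(y)$. By (\ref{absorb}), we may therefore replace $\delta$ by $Z'y$ in the quadratic and cubic terms. The right side becomes
\[
Z'\Big(y+\frac{\tilde r}2y^2+\frac{\tilde w}6y^3\Big)\mp KJ(y)+O(\mathcal Ee^{\theta_0|y|/2}),
\]
where
\[
\tilde r=\eps\psi_2(Z)Z'+\eps u_1''/Z',\qquad\tilde w=\eps^2\psi_3(Z)Z'^2.
\]

Now integrate against $\mu\in\cM$ and take the supremum. On $|y|>\sqrt t$ we use only $0\leq V_t\leq1$. This range contributes $O(e^{-\theta_0\sqrt t/2})$ to each integral, which is negligible because $\Psi'(Z)\geq e^{-Ct^{2/9}}$. The induction hypothesis gives
\begin{equation}
\pm\frac{V_{t+1}(z)-U_t(z)}{\eps\Psi'(Z)}\leq\pm Z'\,\Gamma(\tilde r,\tilde w)-KJ_*+C\mathcal E,\label{space}
\end{equation}
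where $J_*=\inf_{\cM}\int_{|y|\leq\sqrt t}J\,d\mu\geq0$.

Since $\us>0$, the point mass at $0$ is not in $\cM$. By admissibility there is $y_0$ with $\inf_{\cM}\int_{|y|\leq y_0}y^2d\mu>0$. On $[-1,1]$, $j''$ is a positive multiple of $|\xi|^{-\kappa}$. It follows that
\begin{equation}
J_*\geq C^{-1}\eps^q(|\xi|+\eps)^{-\kappa}\qquad\text{for }|\xi|\leq\tfrac12.\label{gain}
\end{equation}

\emph{Step 4: evaluation of $\Gamma$.} We show that
\begin{equation}
Z'\,\Gamma(\tilde r,\tilde w)=-\tfrac12\eps ZZ'^2+\tfrac12\eps\sigma^2u_1''+\eps^pS(\xi)+O(\mathcal E).\label{evalu}
\end{equation}
Let $C_1$ be a large constant. If $|\xi|\leq C_1\eps^{p-1}$, then $\tilde r$, $\tilde w$ and all the explicit terms of (\ref{evalu}) are $O(\eps^p)$. In this range $\eps^p\leq C\mathcal E$ by the definition of $q$, so (\ref{evalu}) holds.

Otherwise, put $r=\eps\psi_2(\xi)$ and $w=\eps^2\psi_3(\xi)$. Then
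\[
|\tilde r/r-1|\leq Cd\bx/|\xi|\leq\tfrac12,\qquad|\tilde w-w|\leq C\eps^2\bx^2d,
\]
for large $C_1$ and small $b$. So $\tilde r$ has the sign of $r$, and $G(\tilde r)=\sigma^2\tilde r/2$. This accounts for the first two terms of (\ref{evalu}).

Between $r/4$ and $4r$, the function $\Delta(\cdot,w)$ is convex and is $O(\eps^p\bx^p)$. Also $\Delta$ is Lipschitz in $w$. Hence
\[
|\Delta(\tilde r,\tilde w)-\Delta(r,w)|\leq C\eps^p\bx^2d\,\frac{\bx}{|\xi|}\leq C\mathcal E.
\]
For $|\xi|\geq1$ the last inequality is in (\ref{absorb}). For $|\xi|<1$ it follows from $d\leq C\eps^{p-1}$ and $\eps^{p-1}/|\xi|\leq(\eps^{p-1}/|\xi|)^\kappa$. By (H2),
\[
\Delta(r,w)=\eps^pS(\xi)+O(\eps^p\bx^4\zeta^\kappa).
\]
Since $(Z'-1)\eps^pS=O(\eps^p\bx^2d)$, (\ref{evalu}) now follows from (\ref{absorb}).

\emph{Step 5: one step in time.} Let $\dot c$ denote the derivative of $c$:
\[
\dot c=\eps^p\big(\gamma+(1-\tfrac p2)g(0)\big)\pm B\eps^q=O(\eps^p).
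\]
With $z$ fixed, the total derivative of $Z$ with respect to $t$ is
\[
\eps\Big[\big(-\tfrac12\eps\xi+\dot c\big)Z'-\tfrac{p-1}2\eps^pg_0\mp\tfrac{q-1}2\eps^q(\xi^m-Kj)\Big]=O(\eps^2\bx).
\]
Over $[t,t+1]$, the quantities $\eps$, $\xi$ and $Z'$ change by $O(\eps^3)$, $O(\eps^2\bx)$ and $O(\eps^2\bx+K\eps^{q-1})$ respectively. Also $\Psi'(Z)$ changes by a factor $1+O(\eps^2\bx^2)$. Thus
\begin{equation}
\frac{U_{t+1}(z)-U_t(z)}{\eps\Psi'(Z)}=-\tfrac12\eps\xi Z'+\dot c-\tfrac{p-1}2\eps^pg_0\mp\tfrac{q-1}2\eps^q\xi^m+O(\mathcal E+K\eps^q\bx).\label{time}
\end{equation}

\emph{Step 6: conclusion.} Combine (\ref{space}), (\ref{evalu}) and (\ref{time}), using (\ref{absorb}) and
\[
ZZ'^2-\xi Z'=u+\xi u'+O(|\xi|d^2).
\]
The terms carrying the factor $\eps^p$ add up to
\[
\eps^p\Big[\tfrac12\sigma^2g''-\tfrac12\xi g'-(1-\tfrac p2)g+S-\gamma\Big],
\]
which is zero by (\ref{ode}). What remains is
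\[
\pm\frac{V_{t+1}(z)-U_{t+1}(z)}{\eps\Psi'(Z)}\leq\eps^q\Big[-\Big(\frac{m+2-q}2-Cb\Big)\xi^m-B+CK\bx\Big]-KJ_*+C\mathcal E.
\]
Choose $b$ so that the coefficient of $\xi^m$ is at most $-1$. By (\ref{gain}), choose $K$ so that $KJ_*\geq C\eps^q(|\xi|+\eps)^{-\kappa}$ for $|\xi|\leq\frac12$. The right side is then at most
\[
\eps^q\big(-\xi^m-B+C'(1+K)\bx^{m-1}\big).
\]
For large $B$ this is negative for every $\xi$. This proves (\ref{claim}).

Finally take $t=n$ and $z=\sqrt n\,x$ with $x$ bounded. Then $\xi=x+\eps c(n)$ lies in the window for large $n$. Replacing $g_0(\xi)$ by $g_0(x)$ changes $\sqrt n\,Z$ by $O(\eps^{p-1}|c(n)|)=O(1+n^{1-q/2})$. So both bounds in (\ref{claim}) have the stated form.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Assume (H1), (H2) and $\us>0$, and let $\alpha\in(0,1)$. If $p=2$, then
\[
-\log\beta_n(\alpha)=nD+\sqrt n\,\Psi^{-1}(\alpha)+(\tfrac12-\gamma)\log n+O(1),
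\]
where $\gamma\geq0$ is given by (\ref{gamma}). If $p<2$, then
\[
-\log\beta_n(\alpha)=nD+\sqrt n\,\Psi^{-1}(\alpha)-g(\Psi^{-1}(\alpha))\,n^{1-p/2}+o(n^{1-p/2}),
\]
where $g>0$ is given by (\ref{resolvent}).
\end{theorem}

\begin{proof}
Put $x=\Psi^{-1}(\alpha)$, $e_n=1+n^{1-q/2}$ and $z_n=\sqrt n\,x-\gamma\log n-n^{1-p/2}g(x)$. Since $g$ is locally Lipschitz, Proposition \ref{prop-edge} gives, uniformly for $|s|\leq\sqrt n$,
\[
V_n(z_n+s)=\Psi\Big(x+\frac{s(1+o(1))+O(e_n)}{\sqrt n}\Big).
\]
Recall that $V_n$ is nondecreasing and at most $1$. So for a large constant $C$ and all large $n$,
\[
V_n(z_n+s)-\alpha\leq\frac{C(s+Ce_n)^+}{\sqrt n}\quad\text{for all }s\in\mathbb R,\qquad V_n(z_n+Ce_n)-\alpha\geq\frac1{\sqrt n}.
\]
Inserting these bounds in (\ref{dual}) gives $-\log\beta_n(\alpha)=nD+z_n+\frac12\log n+O(e_n)$.
\end{proof}

For a single pair, $H=\tau w/6$ and $\gamma=0$, so the theorem reduces to (\ref{strassen}). Comparing the two expansions settles the question of a representative pair.

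\begin{corollary}\label{cor-rep}
Under the assumptions of Theorem \ref{thm-main}, the following are equivalent.

(i) Some pair is representative at some level.

(ii) Every hardest pair is representative at every level.

(iii) $\us=\os$, $p=2$ and $\gamma=0$.

(iv) Every hardest pair $a$ satisfies $D_{1-r}(a)-\inf_{a'\in\mathcal A}D_{1-r}(a')=o(r^2)$ as $r\to0$.
\end{corollary}

\begin{proof}
By (\ref{dual}) and the law of large numbers, $-\log\beta_n^a(\alpha)=nD(a)+o(n)$. So a representative pair is hardest. If $\us<\os$, the formula for $\Psi$ shows that $\Psi(\xi)>\Phi(\xi/s)$ for all $\xi$ and all $s\in[\us,\os]$. Hence $\Psi^{-1}(\alpha)<s\Phi^{-1}(\alpha)$. Applying Theorem \ref{thm-main} to $(\rho_1,\rho_2)$ and to a hardest pair now shows that (i), (ii) and (iii) are equivalent.

Uniformly over pairs,
\[
E_a[e^{rY}]=1+r\big(-k+vr/2+\tau r^2/6\big)+O(r^4).
\]
It follows that $D-\inf_{a'}D_{1-r}(a')=\Gamma(r,r^2)+O(|r|^3)$, and that (iv) is equivalent to
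\begin{equation}
\Gamma(r,r^2)=v(\mu)r/2+\tau(\mu)r^2/6+o(r^2)\quad\text{for all }\mu\in\cM_0.\label{osc}
\end{equation}

Assume (iii) and let $\mu\in\cM_0$. The function $S-\tau(\mu)\psi_3/6$ is nonnegative and continuous away from $0$. Its integral against $\Psi'$ is zero, so it vanishes. Dividing by $\psi_2^2$ and letting $\xi\to\mp\infty$ gives $H(\pm1,1)=\tau(\mu)/6$, which is (\ref{osc}).

Conversely, (\ref{osc}) forces $v$ and $\tau$ to be constant on $\cM_0$, and it forces $p=2$. The maximizers defining $\Gamma$ cluster in $\cM_0$ as $(r,w)\to0$. Therefore
\[
\Gamma(r,w)-\Gamma(r,r^2)=(\tau+o(1))(w-r^2)/6.
\]
This gives $H=\tau w/6$ and $\gamma=0$.
\end{proof}

\section{Results for sublinear expectations on a finite space}

\subsection{Verification of the assumptions}

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. In particular, $\mathcal P$ is a polytope, and so is semialgebraic, when $\rho_1$ is the maximum of finitely many linear expectations.

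\begin{theorem}\label{thm-finite}
Let $\Omega$ be finite. Suppose that $\mathcal P$ and $\mathcal Q$ are disjoint and semialgebraic, and that their members have full support. Then $\us>0$, and (H1) and (H2) hold with a rational $p$. If both sets are polytopes, or if one is a single point, then $p=2$ and (\ref{main}) holds.
\end{theorem}

\begin{proof}
By compactness the point masses are bounded away from zero. This gives (H1). For a pair with full support, $L$ is constant only if $P=Q$. So $\us>0$.

The moments $k,v,\tau$ are analytic functions of the pair near $\mathcal A$. Their restrictions to $\mathcal A$ are therefore globally subanalytic. We use two facts about this class of functions \cite{DM}. It is closed under first-order definitions, including suprema and limits. A function of one variable in the class has a convergent expansion at $0+$ in powers of $s^{1/N}$, for some integer $N$.

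We have $0\leq\Delta(r,0)=o(|r|)$ by (\ref{smallo}). So there are two cases.

In the first case, $\Delta(r,0)=c_\pm|r|^p+O(|r|^{p+\kappa})$ for $\pm r>0$. Here $p\in(1,2)$ is rational, $c_\pm$ are not both zero, and $0<\kappa<2-p$. Put $H(r,w)=c_\pm|r|^p$. For $\lambda\leq1$,
\[
|\Delta-H|\leq C(|r|^{p+\kappa}+|w|)\leq C\lambda^{p+\kappa}.
\]
Since $\lambda\leq\lambda^2/|r|$, (H2) follows.

In the second case, $\Delta(r,0)=O(r^2)$, so $|\Delta|\leq C\lambda^2$. By the two facts above, $H(r,w)=\lim_{s\downarrow0}s^{-2}\Delta(sr,s^2w)$ exists, and the bounded function
\[
h(s)=\sup\big\{\lambda^{-2}|\Delta(r,w)-H(r,w)|:\ r\neq0,\ \lambda^2\leq s|r|\big\}
\]
is globally subanalytic. If $h(0+)=0$, then $h(s)\leq Cs^\kappa$ for some $\kappa\in(0,1)$, which is (H2) with $p=2$.

To prove $h(0+)=0$, take $(r_i,w_i)$ with $\lambda_i^2/|r_i|\to0$. Then $\lambda_i\to0$. We treat $r_i>0$, the other sign being the same. Along a subsequence, $(x_i,y_i)=(r_i/\lambda_i,w_i/\lambda_i^2)$ converges to some $(x,y)$. We must show that $\lambda_i^{-2}\Delta(r_i,w_i)-H(x_i,y_i)\to0$. If $x>0$, this holds because pointwise convergence of convex functions is locally uniform.

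Let $x=0$, and let $\mu_i$ attain $\Gamma(r_i,w_i)$. Then
\[
-C\lambda_i^2\leq-k(\mu_i)+\tfrac12(v(\mu_i)-\os^2)r_i\leq\Delta(r_i,0)=o(\lambda_i^2).
\]
By the left inequality, every cluster point of $(\mu_i)$ has $k=0$ and $v=\os^2$. The right inequality then gives the upper bound in
\[
\lambda_i^{-2}\Delta(r_i,w_i)\to\max\{\tau(\mu)y/6:\ \mu\in\cM_0,\ v(\mu)=\os^2\},
\]
and the lower bound is immediate. The same argument applies to $(s_ix_i,s_i^2y_i)$, where $s_i\leq x_i/i$ is so small that $s_i^{-2}\Delta(s_ix_i,s_i^2y_i)$ is within $1/i$ of $H(x_i,y_i)$. So $H(x_i,y_i)$ has the same limit, as required.

For the last assertion, let $(P^*,Q^*)$ be hardest and put $\ell=\log(P^*/Q^*)$. The first-order conditions for a minimum are $E_P[\ell]\geq D$ on $\mathcal P$ and $E_Q[e^\ell]\leq1$ on $\mathcal Q$. For every pair,
\begin{equation}
k=(E_P[\ell]-D)+(1-E_Q[e^\ell])+\sum_{\omega}\Big(P\log\frac P{e^\ell Q}-P+e^\ell Q\Big)(\omega).\label{pyth}
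\end{equation}
The sum is at least $C^{-1}|P-e^\ell Q|^2$. Thus the hardest pairs are the solutions in $\mathcal A$ of the linear equations
\[
E_P[\ell]=D,\qquad E_Q[e^\ell]=1,\qquad P=e^\ell Q,
\]
and every pair violates these equations by at most $C\sqrt k$.

By Hoffman's theorem \cite{Ho}, the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the violation. So, for polytopes, every pair is within $C\sqrt k$ of a hardest pair. If one set is a single point, the same follows directly from the bound on $|P-e^\ell Q|$. Since $v$ is Lipschitz,
\[
\Delta(r,0)\leq\sup_{k\geq0}\big(-k+C|r|\sqrt k\big)=O(r^2),
\]
and we are in the second case.
\end{proof}

\subsection{Examples}

In Example \ref{ex-four}, the expansion (\ref{main}) holds with $\us<\os$. So every pair underestimates the optimal error by a factor of at least $e^{c\sqrt n}$ for large $n$, with $c>0$. The next example shows that every positive value of $\gamma$ occurs.

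\begin{example}
Consider testing symmetry on $\Omega=\{-1,0,1\}$ when the probability of a tie is uncertain. Let $\mathcal P$ consist of $P_s=(\frac s2,1-s,\frac s2)$ for $s$ in a compact subinterval of $(0,1)$. Fix an interior point $s_0$ of this interval and $h>0$. Let $\mathcal Q=\{Q\}$, where
\[
Q=\frac{(\frac12s_0e^{-h},\ 1-s_0,\ \frac12s_0e^h)}{1-s_0+s_0\cosh h}.
\]
The only hardest pair is $(P_{s_0},Q)$, and $D=\log(1-s_0+s_0\cosh h)$. For the pair $(P_s,Q)$, the variable $Y$ equals $\pm h+\log\frac{s_0}s$ at $\pm1$ and $\log\frac{1-s_0}{1-s}$ at $0$. With $x=s-s_0$,
\[
k=\frac{x^2}{2s_0(1-s_0)}+O(|x|^3),\qquad v=h^2(s_0+x)+O(x^2),\qquad\tau=O(|x|).
\]
Maximizing over $x$ gives $H(r,w)=s_0(1-s_0)h^4r^2/8$. Hence $\gamma=(1-s_0)h^2/8$, and
\[
-\log\beta_n(\alpha)=nD+h\sqrt{s_0n}\,\Phi^{-1}(\alpha)+\Big(\frac12-\frac{(1-s_0)h^2}8\Big)\log n+O(1).
\]
The optimal error exceeds that of the hardest pair by a factor of order $n^\gamma$. For large $h$ the coefficient of $\log n$ is negative.
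\end{example}

The last example shows that the power case of Theorem \ref{thm-main} occurs. It also shows that the remainder in Theorem \ref{thm-second} cannot in general be replaced by any smaller power of $n$.

\begin{example}
Keep $\mathcal Q$, $P_s$ and $\ell$ from Example \ref{ex-four}. For a rational $\vartheta>2$, take the convex set
\[
\mathcal P=\Big\{P_s+\frac u{64}(1,0,-1,0):\ 0\leq s\leq1,\ s^\vartheta\leq u\leq1\Big\}.
\]
For such a $P$ we have $D(P,Q_{s'})=\frac{13+u}{32}\log2+D(P,P_{s'})$. So $k$ is comparable to $u+(s-s')^2$, and $(P_0,Q_0)$ is the only hardest pair. With $\sigma^2$ its variance,
\[
v=\sigma^2+\tfrac18(\log2)^2s+O(u+|s-s'|).
\]
Hence $\Delta(r,0)$ is of exact order $r^{\vartheta/(\vartheta-1)}$ as $r\downarrow0$, and it is $O(r^2)$ as $r\uparrow0$. Theorems \ref{thm-finite} and \ref{thm-main} give
\[
-\log\beta_n(\alpha)=nD+\sqrt n\,\sigma\Phi^{-1}(\alpha)-(c(\alpha)+o(1))\,n^{\frac{\vartheta-2}{2\vartheta-2}},\qquad c(\alpha)>0.
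\]
As $\vartheta$ varies, the exponent takes every rational value in $(0,\frac12)$.
\end{example}

\end{document}
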